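# Two Releases Suffice: A Short Derivation of the Revenues of Multiple Selfish Miners with at Most Four Private Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Xu, Liu and Wang computed the revenues of competing selfish miners who publish their private chains on reaching $N$ private blocks. They obtained a profitable threshold of 21.48% for two symmetric attackers with $N=4$, using a Markov chain with eight parameters per state. We derive their formulas from one observation: when $N\le4$, no private block outlives the second release of a round, however many attackers there are. The highest chain then wins, and one more block settles any tie. No state machine or balance equation is needed. For two symmetric attackers with uniform tie-breaking and $N=4$, the threshold is the root $0.21488\ldots$ of an explicit polynomial, so 21.48% is a truncation. A separate argument shows that the threshold of these two attackers is strictly below 21.48% when the cap is removed.

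**Index Terms:** Proof-of-Work, selfish mining, profitable threshold, mining round.

## I. Introduction

A Proof-of-Work blockchain is meant to reward each miner in proportion to his Hash power. Eyal and Sirer [1] showed that a miner can earn more by withholding blocks and publishing them at chosen moments. With uniform tie-breaking, a lone attacker profits once his share exceeds 25%.

Several attackers are harder to analyze. Their private chains may start at different heights, and one publication may provoke another. Bai et al. [2], extending [3], treat this *basic selfish mining* (BSM) with three Markov chains: two attackers with cap $N=2$, any number of attackers with $N=2$, and two attackers with $N=4$. The last chain yields their main result, the threshold of 21.48%. Its states record where each miner believes the round to have started, and its normalizing constant has 32 terms.

We ask how much of this bookkeeping is necessary. Very little is, if one follows releases instead of single blocks. Our results are as follows.

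- **Revenues.** For $N\le4$, all hiding ends within two releases (Lemma 2). This gives the revenue formulas of all three chains, with arbitrary Hash powers and tie parameters. It also covers any number of attackers with $N=3,4$ (Theorems 1 and 2).
- **Threshold.** For two symmetric attackers with uniform ties and $N\le4$, profitability is the positivity of one increasing polynomial (Theorem 3).
- **The strict bound.** At $N=4$ this threshold slightly exceeds 21.48%, and [2] supports its further decrease by simulation. We prove that it is at most $3/14<21.43\%$ without a cap (Proposition 1). Theorems 1–3 do not depend on this supplement.

The POMDP policy and the transient analysis of [2] are separate topics and are not treated here.

Section II fixes the model. Section III derives the revenues, and Section IV the thresholds. Section V discusses related work, and Section VI concludes. The Appendix treats uncapped mining.

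## II. Selfish-Mine Strategy

This section states the model of [2] as explicit rules.

### A. System Description

There are $m$ attackers with positive Hash powers $\alpha_1,\dots,\alpha_m$, and an honest miner, Henry, with power $\alpha_h=1-\sum_{i\le m}\alpha_i>0$. Each block is found by miner $i$ with probability $\alpha_i$, independently of the past. When $m=2$, the attackers are Alice and Bob, and we write $(a,b,h)=(\alpha_1,\alpha_2,\alpha_h)$.

Let $z$ be the greatest height of a public chain. There is a *tie* if several public chains have height $z$. An attacker is *hiding* if she holds unpublished blocks. Her *lead* is then the height of her private chain minus $z$.

### B. Basic Selfish Mining Mode

- *(Mining.)* A hiding attacker extends her private chain. Everybody else extends a highest public chain.
- *(Publication.)* Henry publishes each block at once, and so does an attacker who finds a block on a tied public chain. Otherwise an attacker withholds her blocks, publishing them all when she holds $N$ of them.
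- *(Reaction.)* After any publication, a hiding attacker with lead 0 or 1 publishes her chain, and one with negative lead abandons it. This repeats until nobody reacts.

A *release* is a publication by the finder of a block, together with all the reactions it causes. The rules give the following property.

> $(\ast)$ Every release raises $z$, and afterwards every hiding attacker has lead at least 2.

### C. Tie-Breaking

An attacker whose own chain is in a tie mines on it. The other miners choose with given probabilities, which depend only on the owners of the tied tips. For $m=2$ these are as follows.

- In a tie between attacker $i$ and Henry, they choose the attacker with probability $\gamma_i$.
- In a three-way tie, Henry chooses attacker $i$ with probability $\theta_i$.
- In a tie between the attackers, Henry chooses attacker $i$ with probability $\beta_i$, where $\beta_1+\beta_2=1$. In [2], $\beta_i=\gamma_i/(\gamma_1+\gamma_2)$.

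Ties are *uniform* if all tied chains are chosen with equal probability.

## III. Stationary Analysis of Basic Selfish Mining

### A. Definition

A *round* starts with nobody hiding and no tie, and it ends when this holds again. Heights are measured from its start. The *valid* blocks of the round are those of its final highest chain.

We record a chain by its numbers of blocks from each miner. Let $e_1,\dots,e_m,e_h$ be the unit vectors, let $|v|$ be the sum of the coordinates of $v$, and put $\alpha=\sum_{i\le m}\alpha_ie_i+\alpha_he_h$.

**Definition 1.** Let $R$ be the expected vector of valid blocks in a round, and let $T$ be the expected number of blocks found in it. The *relative revenue* of miner $i$ is $R_i/|R|$. An attack is *profitable* if this exceeds $\alpha_i$. The *profitable threshold* of symmetric attackers is the infimum of their profitable Hash powers.

Rounds are independent and identically distributed. By the law of large numbers, $R_i/|R|$ is the long-run share of miner $i$, and $R/T$ is the long-run revenue per block found. The formulas of [2] are stated for $R/T$, with $\pi_{000}=1/T$.

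**Definition 2.** The *race* is the part of a round up to the first release after which nobody is hiding.

### B. The End of the Race

**Lemma 1.** *Let $C_1,\dots,C_k$ be the highest chains mined during the race. Given the race, the expected vector of valid blocks is*

$$
V=\begin{cases}C_1,&k=1,\\[2pt] \alpha+\sum_{s}\lambda_sC_s,&k\ge2,\end{cases}\tag{1}
$$

*where $\lambda_s$ is the probability that the next block extends $C_s$.*

*Proof:* A highest chain never has negative lead, so it is not abandoned. Hence $C_1,\dots,C_k$ are all public when the race ends. If $k=1$, the round is over. Otherwise the next block is published at once and ends the round, and its expected vector is $\alpha$. ∎

So the course of a chain reaction is irrelevant, and we only need to know when the race ends. Call a round *prolonged* if $N=4$, Henry starts the first release, and at that moment some attacker holds three blocks and none holds exactly two.

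**Lemma 2.** *Let $m$ be arbitrary and $N\in\{2,3,4\}$. The race ends with the first release if the round is not prolonged, and with the second release if it is.*

*Proof:* Before the first release, all private chains start at height 0. By $(\ast)$, a chain still hidden after it has height at least $z+2\ge3$ and at most $N-1\le3$. This happens exactly when $N=4$, the chain has three blocks, and $z=1$. In turn, $z=1$ means that Henry started the release and nobody held exactly two blocks.

After the second release $z\ge2$, so by $(\ast)$ the chains of height 3 are no longer hidden. They were published or overtaken, and therefore $z\ge3$. Any other chain still hidden would start at height 1 and have at most three private blocks. Its lead would be at most 1, contrary to $(\ast)$. ∎

### C. Stationary Analysis for Two Attackers

Put

$$
w_{ij}=\binom{i+j}{i}a^ib^j,\qquad g=a+(1-a)\gamma_1,\qquad p_i=\alpha_i+h\beta_i,\qquad u=p_1e_1+p_2e_2 .
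$$

Here $g$ is Alice's chance of winning a tie against Henry, and $p_i$ is attacker $i$'s chance of winning a tie against the other attacker.

**Theorem 1.** *For two attackers, $N\in\{2,3,4\}$, and arbitrary Hash powers and tie parameters,*

$$
R=N\sum_{j<N}\big(a\,w_{N-1,j}\,e_1+b\,w_{j,N-1}\,e_2\big)+h\sum_{i,j<N}w_{ij}v_{ij},
\qquad
T=\sum_{i,j<N}w_{ij}(1+h\,t_{ij}).\tag{2}
$$

*The entries with $i\ge j$ are given below. The others follow by exchanging the attackers.*

| $(i,j)$ | $v_{ij}$ | $t_{ij}$ |
|---|---|---|
| $(0,0)$ | $e_h$ | $0$ |
| $(1,0)$ | $\alpha+ge_1+(1-g)e_h$ | $1$ |
| $(1,1)$ | $\alpha+(a+h\theta_1)e_1+(b+h\theta_2)e_2+h(1-\theta_1-\theta_2)e_h$ | $1$ |
| $(2,0),(2,1),(3,2)$ | $i\,e_1$ | $0$ |
| $(2,2)$ | $\alpha+2u$ | $1$ |
| $(3,1)$ | $(3+a)e_1$ | $1$ |
| $(3,3)$ | $4ae_1+4be_2+h(\alpha+3u)$ | $1+h$ |
| $(3,0)$ | see (3) | $1+b+b^2+b^3+b^2h+ab^3$ |

*With $c_k=e_h+ke_2$,*

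$$
\begin{aligned}
v_{30}={}&\big[4a(1+b+b^2)+3h(1+b)\big]e_1+b^3h\,c_3+b^4c_4\\
&+b^2h\,(\alpha+3p_1e_1+p_2c_2)+ab^3(\alpha+4p_1e_1+p_2c_3).
\end{aligned}\tag{3}
$$

*Proof:* For $i,j<N$, the round opens with $i$ blocks of Alice and $j$ of Bob, in some order, with probability $w_{ij}$. Each such opening is followed by another block. So $\sum w_{ij}$ is the expected number of blocks up to the first release.

If an attacker starts that release, her $N$ blocks win, which gives the first sum in $R$. Otherwise Henry starts it at some $(i,j)$, with probability $hw_{ij}$. Let $v_{ij}$ be the expected reward in that event, and $t_{ij}$ the expected number of further blocks.

In the first five rows the round is not prolonged. These rows are (1) applied to the chains $ie_1$, $je_2$ and $e_h$. In the last three rows we apply (1) at the second release.

At $(3,1)$ Bob is tied with Henry, and at $(3,3)$ he is one block from the cap. In both cases the next block starts a release, whoever finds it. At $(3,1)$ Alice wins, with a fourth block if she is the finder. At $(3,3)$ an attacker who finds the block wins with four, and Henry's block produces a tie at height 3.

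At $(3,0)$ Bob builds $c_k$ on Henry's block. Either he reaches $k=4$, with probability $b^4$, or he is interrupted at some $k\le3$. An interruption by Alice has probability $b^ka$ and leaves her at height 4. An interruption by Henry has probability $b^kh$ and leaves her at height 3. Comparing with Bob's height $k+1$ gives (3). This stage takes $1+b+b^2+b^3$ blocks on average, and each of its two ties takes one more. ∎

Expanding (2) and using $a+b+h=1$ gives the revenues and the constant $\pi_{000}$ of [2, Sec. III-B] for $N=2$, and those of [2, App. B] for $N=4$.

### D. Scaling to Multiple Attackers

Neither lemma depends on $m$, so only notation is needed. Give each miner a positive integer quota $\kappa_i$, and mine until some miner $\ell$ fills his quota. The resulting vector $n$ of block counts has $n_\ell=\kappa_\ell$ and $n_i<\kappa_i$ for $i\ne\ell$. Counting the orders of all blocks but the last gives its probability,

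$$
P_\kappa(n)=n_\ell\,(|n|-1)!\prod_i\frac{\alpha_i^{n_i}}{n_i!},
$$

where the product includes Henry. Write $V(\cdot)$ for (1) applied to the highest chains in a list.

**Theorem 2.** *For any $m$ and $N\in\{2,3,4\}$, we have $R=\sum_nP_{(N,\dots,N,1)}(n)\,v(n)$, where*

$$
v(n)=\begin{cases}V(n_1e_1,\dots,n_me_m,n_he_h)&\text{if the round is not prolonged},\\[2pt]
\sum_{n'}P_{\kappa'}(n')\,V(D_1,\dots,D_m)&\text{if it is prolonged}.\end{cases}
$$

*Here $D_i=(3+n_i')e_i$ if $n_i=3$, and $D_i=e_h+n_i'e_i$ otherwise. The quota $\kappa_i'$ is 4 if $n_i=0$ and no attacker $j$ has $n_j=1$. All other quotas in $\kappa'$ are 1.*

*Proof:* The first release starts when one of the quotas $(N,\dots,N,1)$ is filled. In a prolonged round, Henry and the attackers with three blocks then publish their next block. The remaining attackers do so too if there is a tie, that is, if some attacker had exactly one block. In that case their chains, like the corresponding $D_i$, have height at most 2 and do not affect $V$. If there is no tie, they build up to four blocks on Henry's block. So the second release starts when a quota in $\kappa'$ is filled. Now apply Lemmas 1 and 2. ∎

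For example, take $N=2$ with uniform ties. Let $L$ be the set of attackers holding a block just before the one that starts the release, and put $s_L=(1-\sum_{i\in L}\alpha_i)/(|L|+1)$. Then

$$
R=\alpha_he_h+\sum_{L\ne\emptyset}|L|!\Big(\prod_{i\in L}\alpha_i\Big)\Big[2\sum_{i\in L}\alpha_ie_i+\alpha_h\Big(\alpha+s_Le_h+\sum_{i\in L}(\alpha_i+s_L)e_i\Big)\Big].
$$

This is the formula of [2, Sec. III-C].

## IV. Evaluation of the Profitable Threshold

**Theorem 3.** *Let two attackers each have Hash power $a\in(0,1/2)$, let ties be uniform, and let $N\in\{2,3,4\}$. Then BSM is profitable if and only if $f_N(a)>0$, where*

$$
\begin{aligned}
f_2(a)&=-3+7a+16a^2,\\
f_3(a)&=-3+7a+22a^2+18a^3+36a^4,\\
f_4(a)&=-3+7a+22a^2+30a^3+75a^4+12a^5+225a^6-252a^7.
\end{aligned}
$$

*Each $f_N$ is increasing on $[0,1/2]$. The three thresholds lie in $(0.2663,0.2664)$, $(0.2256,0.2257)$ and $(0.2148,0.2149)$, respectively.*

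*Proof:* By symmetry, the attackers profit exactly when Henry's share is below $h=1-2a$. This says that $\sigma(R)>0$, where

$$\sigma(v)=|v|-v_h/h .$$

Since $\sigma(\alpha)=0$, the blocks that settle ties drop out. In the order of the table, the values of $\sigma(v_{ij})$ are

$$
-\frac{2a}{h},\quad \frac{1-3a}{2h},\quad \frac23,\quad i,\quad 2,\quad 3+a,\quad 3+2a,\quad 3+a+a^2+2a^3+a^4-\frac{a^2-a^4}{2h}.
$$

The terms of (2) with Henry's first block at $i,j\le1$ contribute $s=-a-3a^2+\frac43a^2h$. Thus $\sigma(R)$ equals

$$
\begin{aligned}
N=2:\quad&s+4a^2(1+2a),\\
N=3:\quad&s+6a^3(1+3a+6a^2)+h(4a^2+12a^3+12a^4),\\
N=4:\quad&s+8a^4(1+4a+10a^2+20a^3)-a^5+a^7\\
&\quad+h(4a^2+18a^3+38a^4+70a^5+64a^6+42a^7).
\end{aligned}
$$

Substituting $h=1-2a$ gives $\sigma(R)=af_N(a)/3$ in each case.

All nonconstant coefficients are positive except the last one of $f_4$. The pair $225a^6-252a^7$ has derivative $a^5(1350-1764a)\ge0$ on $[0,1/2]$, so each $f_N$ is increasing there. Finally, each $f_N$ changes sign on the stated interval. For instance, $f_4(0.2148)<-0.002$ and $f_4(0.2149)>0.0003$. ∎

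These are the thresholds reported in [2] as 26.64%, 22.57% and 21.48%. The last is $21.488\ldots\%$, so a bound strictly below 21.48% does not hold at $N=4$. It does hold without a cap, which is also the setting of the single-attacker value of 25%.

**Proposition 1.** *With $N=\infty$ and uniform ties, two BSM attackers of Hash power $3/14$ each are profitable. Their profitable threshold is therefore below $21.43\%$.*

The proof is in the Appendix.

## V. Related Work

*One attacker.* Eyal and Sirer [1] analyzed their attack with a Markov chain. Grunspan and Pérez-Marco [4] recovered the result by treating attack cycles as words and counting Dyck words. We take from them the idea of replacing stationary distributions by expectations over one round. Testing a revenue ratio with a linear functional, as $\sigma$ does, follows Sapirshtein, Sompolinsky and Zohar [5].

*Multiple attackers.* The model, the revenue formulas for $N=2$, those for two attackers with $N=4$, and the numerical thresholds are due to Bai et al. [2], [3]. Our contribution to these results is the derivation through Lemma 2. Marmolejo-Cossío et al. [6] solve a Markov chain for a different truncation, called semi-selfish mining. Li, Chang and Zhang [7] represent the competition among several pools by a tree of branches. Wang and Tzeng [8] propose a further analytical model. Simulations give a two-attacker threshold of 20.60% at $N=30$ [2] and about 21% in [9], in line with Proposition 1.

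## VI. Conclusion

With a cap of at most four private blocks, a round of basic selfish mining consists of a race with at most two releases, followed by at most one block that settles a tie. The revenues are therefore finite multinomial sums, for any number of attackers. For two symmetric attackers with uniform ties, the threshold is $21.488\ldots\%$ at $N=4$ and at most $3/14$ without a cap. Lemma 2 does not extend to $N\ge5$, and we claim no closed form there.

## Appendix: Scaling to $N=\infty$

We prove Proposition 1. Throughout, $a=b=3/14$, $h=4/7$, and an attacker who is not hiding has lead 0. While somebody is hiding, the sum of the leads has drift at most $2a-h<0$. The race therefore has finite expected length, which justifies summing expectations block by block below.

### A. Survival of Henry's Blocks

**Lemma 3.** *Suppose Henry finds a block while some attacker has lead at least 2. If the release leaves exactly one attacker hiding, with lead $x$, then the block is valid with conditional probability at most*

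$$\rho(x)=\tfrac3{22}\big(1-(2/3)^{x-1}\big).$$

*Otherwise it is not valid.*

*Proof:* Whenever both leads are at least 2, the final chain extends one of the two private chains. Indeed, Henry raises $z$ one step at a time, so the first attacker to publish overtakes him. Hence the block is not valid if both attackers remain hiding. If neither does, the block lies on no highest chain, and Lemma 1 shows that it is not valid.

Suppose only Alice remains hiding. Follow the leads $(x,y)$ of Alice and Bob, starting from $y=0$, until $x=1$ or $y=x$. The moves are as follows.

- Alice's block leads to $(x+1,y)$.
- Bob's block leads to $(x,y+1)$, or to $(x-1,0)$ if $y=0$ and he extends a tie.
- Henry's block leads to $(x-1,\max(y-1,0))$, or to $(x-2,0)$ if $y=2$.

We use a gambler's-ruin argument with $\Phi(x,y)=(y-1)2^y(2/3)^x$. For $y\ge1$,

$$a\Phi(x+1,y)+a\Phi(x,y+1)+h\Phi(x-1,y-1)=\Phi(x,y),$$

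because $\frac17(y-1)+\frac37y+\frac37(y-2)=y-1$. The exceptional move at $y=2$ replaces the value 0 by a negative one. At $y=0$, Alice's and Henry's moves contribute $(\frac17+\frac67)\Phi$, and Bob's contributes at most 0.

Thus $\Phi+\frac23$ is a nonnegative supermartingale. It starts at $\frac23-(\frac23)^x$ and is at least $\frac{22}9$ when $y=x\ge2$. So Bob draws level with probability at most $2\rho(x)$.

If he does not, the leads reach $(1,0)$ and Alice wins the round. If he does, her chain wins with probability $1/2$, by symmetry and the first paragraph. Her chain does not contain Henry's block. ∎

### B. Proof of Proposition 1

Let $M$ be the greatest height at the end of the race, and let $K$ count Henry's valid blocks found during the race. By Lemma 1 and $\sigma(\alpha)=0$, we have $\sigma(R)=\mathbb E[M-K/h]$.

Let $(i,j)$ be the attackers' block counts when Henry finds his first block. Put $M_0=\max(i,j)$ and $Y=M-M_0-K/h$. Until that moment, each block raises the larger count with probability $a$, or $2a$ when the counts are equal. Hence

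$$
\mathbb EM_0=a\sum_{i,j\ge0}w_{ij}+a\sum_{k\ge0}w_{kk}=\frac ah+\frac a{\sqrt{1-4a^2}}=\frac38+\frac3{4\sqrt{10}}>0.6121 .
$$

If $M_0\le1$, the race ends at once, as in the first three rows of the table. These cases contribute to $\mathbb EY$ the amount

$$-2a-a(1-a)-\tfrac23a^2h=-\tfrac{843}{1372}>-0.6145 .$$

Now fix $(i,j)$ with $M_0\ge2$. Then $Y$ is a sum of gains over the blocks of the race, starting with Henry's first. A block gains 1 if it raises the greatest height, and $-1/h$ if it is a valid block of Henry.

By $(\ast)$, every later block of the race is found while some lead is at least 2. A leading attacker finds it with probability at least $a$. By Lemma 3, its conditional expected gain is therefore at least $a-\frac3{22}=\frac6{77}$.

Henry's first block costs nothing unless it leaves exactly one attacker hiding, with some lead $x\ge2$. Its expected cost is then at most $\rho(x)/h$.

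- If $x\ge3$, concavity gives $\rho(x)/h\le\frac{35}{528}(x-1)<\frac6{77}(x-1)$. The race lasts at least $x-1$ more blocks, since $z$ must rise by $x-1$ and the other attacker holds no private block. The later gains cover the cost.
- If $x=2$, the next block has expected gain at least $a$, because a block of Henry would end the race and not be valid. The conditional mean of $Y$ is then at least $\frac3{14}-\frac7{88}>\frac18$.

So the conditional mean of $Y$ is nonnegative whenever $M_0\ge2$. It exceeds $\frac18$ at $(3,0)$, $(3,1)$ and their mirror images, which have total probability $2a^3h(1+4a)>0.0208$. Altogether,

$$\sigma(R)>0.6121-0.6145+0.0026>0 .\qquad∎$$
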